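\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.15in]{geometry}

\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\res}{\upharpoonright}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\bits}{\{0,1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Sub-computable bounded randomness from one machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Buss, Cenzer and Remmel showed that bounded primitive recursive
randomness and bounded polynomial space randomness can each be defined by
tests, by Kolmogorov complexity, by quick process machines, or by
martingales. We give a short proof of these equivalences which is the same
for both classes. From a test we define one explicit machine, without
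stages or recursion. It is a quick process machine, its restriction to
codewords is prefix-free, and counting its inputs gives a martingale.
\end{abstract}

\maketitle

\section{Introduction}

An infinite binary sequence can fail to be random in three familiar ways.
It may lie in an effectively given null set, its initial segments may have
short descriptions, or a gambler may be able to profit from betting on its
bits. Since the work of Martin-L\"of~\cite{ML}, a basic question about any
notion of randomness has been whether it can be expressed in all three
ways. The books \cite{DH,LV,Nies} give the background.

Buss, Cenzer and Remmel~\cite{BCR}, extending Cenzer and Remmel~\cite{CR},
introduced \emph{bounded primitive recursive} (BP) and \emph{bounded
polynomial space} (BPS) randomness. Here the levels of a test are clopen.
A machine or a martingale comes with a function~$f$, primitive recursive
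or polynomial time respectively, which says at what length $n$~bits have
been saved or capital $2^n$ has been reached. Their main result is that
the test, machine and martingale definitions agree, both for BP randomness
\cite[Theorems 2.7 and 2.8]{BCR} and for BPS randomness
\cite[Theorems 3.9 and 3.11]{BCR}. This paper gives a simpler proof of
these four theorems. The same proof yields the prefix-free
characterizations, the variant definitions of martingale success, and the
equivalence for relative BP randomness
\cite[Propositions 2.6, 2.13, 3.6, 3.18 and Theorem 2.21]{BCR}.
No result of~\cite{BCR} is assumed.

The work lies in passing from a test to a machine or a martingale.
In~\cite{BCR} the test is first made nested and \emph{weak}, so that each
level occupies at most half of each interval of the preceding level. A
process machine and a martingale are then built by separate recursions on
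the levels. A third recursion gives a prefix-free machine. Polynomial
space calls for a different martingale, an infinite weighted sum, and the
variant definitions of success call for two savings account arguments.

We replace all of these by one definition. The descriptions of different
initial segments of a real need not extend one another, even for a process
machine. So we may treat each level of the test separately, and describe a
string by a header naming a level, followed by the position of the string
in that level. The obstacle is that a quick process machine has to produce
output on every long input, including an unfinished header. We remove it
by letting the $n$th header consist of the first $n$ bits of the output,
written in self-delimiting form. The machine prints these bits as it reads
them. Each output bit then depends on boundedly many input bits, so the
output distribution on a random input is given by a finite count. This
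count, normalized, is the martingale.

With computable functions in place of primitive recursive ones, BP
randomness becomes Kurtz randomness. Characterizations of Kurtz
randomness by martingales and machines are due to Wang~\cite{Wang},
Downey, Griffiths and Reid~\cite{DGR}, Bienvenu and Merkle~\cite{BM}, and,
for quick process machines, Day~\cite{Day}. It is noted in~\cite{BCR} that
the arguments of \cite{DGR,BM} can be adapted to primitive recursive
functions. Sureson~\cite{Sur} later developed sub-computable Schnorr
randomness, using a resource-bounded Kraft--Chaitin construction, and
restated BP randomness in terms of martingales and order functions.

Several of our ingredients are old. Self-delimiting codes, and the
description of a string by its position in a finite set, are
standard~\cite{LV}. The passage from a process to its output distribution
goes back to Zvonkin and Levin~\cite{ZL}; see also~\cite{Day}. Our header
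is the counterpart for machines of a device in the proof of
\cite[Theorem 3.11]{BCR}, where the $i$th summand of the martingale waits
for about $i$ bits and then bets on level $3i-1$. The arguments leading
back to tests are the usual counting bound and Ville's
inequality~\cite{Ville}, and we obtain weak tests from martingales as
in~\cite{BCR}. What we believe to be new is the choice of header, which
makes the two-part code itself a quick process machine, and the derivation
of all the characterizations from this machine.

Section~\ref{sec:BP} contains the definitions, the construction, and the
results for BP randomness. Section~\ref{sec:BPS} checks that the
construction runs in polynomial space. It also shows that weak tests with
a single string length at each level, from which the process machine
of~\cite{BCR} is built, do not suffice for BPS randomness. Avoiding them
therefore fills a gap in the proof of \cite[Theorem 3.9]{BCR}.
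Section~\ref{sec:end} has some closing remarks.

\section{Bounded primitive recursive randomness}\label{sec:BP}

We recall the definitions from~\cite{BCR} and then prove their
equivalence. The three lemmas used in the proof are purely combinatorial,
so they will serve unchanged in Section~\ref{sec:BPS}.

\subsection{Definitions of BP randomness}

A \emph{real} is an element $X$ of $\bits^\omega$, and $X\res m$ is the
string of its first $m$ bits. The empty string is $\emptyset$. We write
$\sigma\pre\tau$ when $\sigma$ is a prefix of $\tau$, allowing equality.
The set of reals extending $\sigma$ is $[\sigma]$, and
$[G]=\bigcup_{\sigma\in G}[\sigma]$. The uniform measure is $\mu$, so
$\mu[\sigma]=2^{-|\sigma|}$. Strings, finite sets and rationals are coded
by natural numbers in the usual way.

\subsubsection{Tests}
A \emph{test} is a sequence $(G_n)_{n\ge0}$ of finite sets of strings with
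$\mu[G_n]\le2^{-n}$. A real $X$ \emph{fails} the test if $X\in[G_n]$ for
all~$n$, and \emph{passes} it otherwise. The test is \emph{primitive
recursive} if the code of $G_n$ is a primitive recursive function of~$n$.
Equivalently, the relation $\tau\in G_n$ is primitive recursive and the
lengths of the members of $G_n$ have a primitive recursive bound.

\begin{definition}
A real is \emph{Martin-L\"of BP random} if it passes all primitive
recursive tests.
\end{definition}

\subsubsection{Machines}
A \emph{machine} is a function $M:\bits^*\to\bits^*\cup\{\infty\}$, where
the symbol $\infty$ stands for divergence. Let $C_M(\tau)$ be the least
length of a string $\sigma$ with $M(\sigma)=\tau$, or infinity if there is
none. For $f:\N\to\N$, we say that $M$ \emph{compresses $X$ at $f$} if
\[
C_M(X\res f(n))\le f(n)-n\qquad\text{for all }n.
\]
The machine is \emph{total} if it never takes the value $\infty$. It is
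\emph{prefix-free} if no string in $\{\sigma:M(\sigma)\ne\infty\}$ is a
proper prefix of another. A total machine is a \emph{quick process
machine} with \emph{order function} $h:\N\to\N$ if $h$ is nondecreasing and
unbounded, $|M(\sigma)|\ge h(|\sigma|)$ for all $\sigma$, and
$\sigma\pre\sigma'$ implies $M(\sigma)\pre M(\sigma')$.

\begin{definition}
A real is \emph{Kolmogorov BP random} if no total primitive recursive
machine compresses it at a primitive recursive function. \emph{Prefix-free
BP randomness} is defined likewise with prefix-free primitive recursive
machines, and \emph{quick process BP randomness} with primitive recursive
quick process machines that have a primitive recursive order function.
\end{definition}

\subsubsection{Martingales}
A \emph{martingale} is a function $d:\bits^*\to\Q\cap[0,\infty)$ with
$d(\emptyset)=1$ and $d(\tau0)+d(\tau1)=2d(\tau)$ for all $\tau$. We say
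that $d$ \emph{succeeds on $X$}
\begin{itemize}
\item \emph{from $f$} if $d(X\res m)\ge2^n$ for all $n$ and all
  $m\ge f(n)$;
\item \emph{at $f$} if $d(X\res f(n))\ge2^n$ for all $n$;
\item \emph{by $f$} if for each $n$ there is an $m\le f(n)$ with
  $d(X\res m)\ge2^n$.
\end{itemize}
Each of these conditions implies the next.

\begin{definition}
A real is \emph{martingale BP random} if no primitive recursive martingale
succeeds on it at a primitive recursive function.
\end{definition}

\subsection{The machine of a test}\label{sec:machine}

Fix a test $(G_n)$. Let $\ell$ be an increasing function such that
$\ell(n)\ge3n+1$ and all members of $G_{3n+1}$ have length at most
$\ell(n)$. Let $H_n$ be the set of strings of length $\ell(n)$ that have a
prefix in $G_{3n+1}$. Then $H_n$ has at most $2^{\ell(n)-3n-1}$ members.
Give the lexicographically $i$th member, as its \emph{label}, the
lexicographically $i$th string of length $\ell(n)-3n-1$.

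A \emph{codeword of level $n\ge0$} is any string
\[
w\;=\;1x_1\,1x_2\cdots1x_n\,0\,u,
\qquad x=x_1\cdots x_n\in\bits^n,\quad u\in\bits^{\ell(n)-3n-1}.
\]
Its length is $\ell(n)-n$. Let $D(w)$ be the member of $H_n$ with
label~$u$, provided that it exists and begins with~$x$. Otherwise let
$D(w)=x0^{\ell(n)-n}$. In both cases
\[
x\pre D(w)\qquad\text{and}\qquad|D(w)|=|w|+n.
\]

The first $0$ in an odd position of a codeword determines its level, and
hence its length. So no codeword is a proper prefix of another. Since $x$
and $u$ are arbitrary, every string either extends a unique codeword or is
a proper prefix of some codeword, and not both. We can therefore define a
total machine by
\[
M(\sigma)=
\begin{cases}
D(w)\,v&\text{if $\sigma=wv$ for a codeword $w$,}\\
x_1\cdots x_j&\text{otherwise, where $1x_1\cdots1x_j$ is the longest
prefix of $\sigma$ of this form.}
\end{cases}
\]

\begin{lemma}\label{lem:machine}
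The machine $M$ has the following properties.
\begin{enumerate}
\item[(a)] If $\sigma\pre\sigma'$, then $M(\sigma)\pre M(\sigma')$.
\item[(b)] If $|\sigma|\ge\ell(n)$, then $|M(\sigma)|\ge n$.
\item[(c)] If $X$ fails the test and $m\ge\ell(n)$, then
$X\res m=M(\sigma)$ for some $\sigma$ of length $m-n$. When $m=\ell(n)$,
this $\sigma$ can be taken to be a codeword.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As the input grows, the output runs through prefixes of $x$ until a
codeword $w$ is complete. It then becomes $D(w)$, which extends $x$, and
all further input is appended to it.

(b) If $\sigma$ extends a codeword, then $|M(\sigma)|\ge|\sigma|\ge n$.
Otherwise $\sigma$ is a proper prefix of a codeword of some level~$k$.
Then $\ell(n)\le|\sigma|<\ell(k)$, so $k>n$. As $|\sigma|\ge2n$, the
string $\sigma$ begins with $1x_1\cdots1x_n$.

(c) The string $X\res\ell(n)$ is in $H_n$. Form the codeword $w$ from its
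label $u$ and from $x=X\res n$, so that $D(w)=X\res\ell(n)$. Write
$X\res m=D(w)v$ and take $\sigma=wv$.
\end{proof}

Now give $M$ a random input, and divide the probability that the output
begins with $\tau$ by $\mu[\tau]$. That is, put
\begin{equation}\label{eq:d}
d_M(\tau)\;=\;2^{|\tau|-L}\cdot\#\{\sigma\in\bits^L:\tau\pre M(\sigma)\},
\qquad\text{where }L\ge\ell(|\tau|).
\end{equation}

\begin{lemma}\label{lem:martingale}
The value $d_M(\tau)$ does not depend on $L$. The function $d_M$ is a
martingale, and it succeeds from $\ell$ on every real that fails the test.
\end{lemma}

\begin{proof}
If $|\sigma|\ge\ell(|\tau|)$, then by Lemma~\ref{lem:machine}(a,b) the
strings $M(\sigma)$, $M(\sigma0)$ and $M(\sigma1)$ have the same first
$|\tau|$ bits. So increasing $L$ by one doubles the count and leaves
$d_M(\tau)$ unchanged.

Clearly $d_M(\emptyset)=1$. For $L=\ell(|\tau|+1)$,
Lemma~\ref{lem:machine}(b) shows that the strings counted for $\tau$ are
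partitioned into those counted for $\tau0$ and those counted for $\tau1$.
Thus $d_M(\tau0)+d_M(\tau1)=2d_M(\tau)$.

Let $X$ fail the test, let $m\ge\ell(n)$, and take $\sigma$ as in
Lemma~\ref{lem:machine}(c). All $2^{L-m+n}$ extensions of $\sigma$ of
length $L$ are counted for $X\res m$. Hence $d_M(X\res m)\ge2^n$.
\end{proof}

\subsection{Equivalences}

The way back to tests is standard.

\begin{lemma}\label{lem:tests}
Let $f:\N\to\N$.
\begin{enumerate}
\item[(a)] For any machine $N$, the sets
\[
K_n=\{\tau\in\bits^{f(n+1)}:C_N(\tau)<f(n+1)-n\}
\]
form a test, failed by every real that $N$ compresses at $f$.
\item[(b)] For any martingale $d$, the sets
\[
F_n=\{\tau:|\tau|\le f(n),\ d(\tau)\ge2^n,\text{ and }
d(\tau\res i)<2^n\text{ for all }i<|\tau|\}
\]
form a test, failed by every real on which $d$ succeeds by $f$. Moreover,
if no proper prefix of $\rho$ is in $F_n$, then
\begin{equation}\label{eq:ville}
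\mu([F_n]\cap[\rho])\le2^{-n}d(\rho)\,\mu[\rho].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts the reals in question lie in every level by definition, so
only the measure bounds need proof. For (a), there are fewer than
$2^{f(n+1)-n}$ descriptions of length less than $f(n+1)-n$, so
$\mu[K_n]<2^{-n}$.

For (b), put $\nu(\tau)=d(\tau)\mu[\tau]$. Then $\nu\ge0$ and
$\nu(\tau)=\nu(\tau0)+\nu(\tau1)$. The members $\tau$ of $F_n$ that extend
$\rho$ are pairwise incomparable, so splitting them and $\rho$ to a common
length gives $\sum_\tau\nu(\tau)\le\nu(\rho)$. Their intervals cover
$[F_n]\cap[\rho]$, and each has $\mu[\tau]\le2^{-n}\nu(\tau)$. This
proves~\eqref{eq:ville}. The case $\rho=\emptyset$ is
$\mu[F_n]\le2^{-n}$.
\end{proof}

\begin{theorem}[Buss, Cenzer and Remmel]\label{thm:BP}
For every real $X$, these conditions are equivalent.
\begin{enumerate}
\item $X$ is Martin-L\"of BP random.
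\item $X$ is Kolmogorov BP random.
\item $X$ is quick process BP random.
\item $X$ is prefix-free BP random.
\item $X$ is martingale BP random.
\end{enumerate}
Condition \textup{(5)} is unchanged if success at $f$ is replaced by
success from $f$ or by success by $f$.
\end{theorem}

\begin{proof}
(1)\,$\Rightarrow$\,(2)--(5): If one of (2)--(5) is false, for any of the
three kinds of success, then $X$ fails a test $(K_n)$ or $(F_n)$ of
Lemma~\ref{lem:tests}. This test is defined from primitive recursive
functions by bounded quantification, and so is primitive recursive.

Each of (2)--(5)\,$\Rightarrow$\,(1): Suppose that $X$ fails a primitive
recursive test. Apply Section~\ref{sec:machine} with a primitive
recursive~$\ell$. Let $h(m)$ be the largest $n\le m$ with $\ell(n)\le m$,
or $0$ if there is none. Let $P$ agree with $M$ on codewords and have the
value $\infty$ elsewhere. By Lemma~\ref{lem:machine}(a,b), $M$ is a quick
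process machine with order function~$h$. The machine $P$ is prefix-free.
Both compress $X$ at $\ell$ by Lemma~\ref{lem:machine}(c), and $d_M$
succeeds on $X$ from $\ell$ by Lemma~\ref{lem:martingale}. The functions
$M$, $h$, $P$ and $d_M$ are defined from $\ell$ and the test by bounded
search and bounded counting, so they are primitive recursive. Thus
(2)--(5) are all false, for all three kinds of success.
\end{proof}

\subsection{Relative randomness}

A \emph{primitive recursive oracle function} is computed from an oracle
$Z\in\bits^\omega$ within a primitive recursive time bound that does not
depend on~$Z$. Following~\cite{BCR}, an oracle test or oracle martingale
is given by such a function and must be a test or martingale for every~$Z$.
For tests one also requires $\mu[G_n^Z]<2^{-n}$ and
$G^Z_n\subseteq\bits^{f(n)}$ with $f$ primitive recursive. Randomness
\emph{relative to $Y$} is defined by running these tests and martingales,
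and total primitive recursive oracle machines, with $Z=Y$. The functions
$f$ at which compression and success occur remain primitive recursive.

\begin{theorem}[Buss, Cenzer and Remmel]
For every real $Y$, Martin-L\"of, Kolmogorov and martingale BP randomness
relative to $Y$ coincide.
\end{theorem}

\begin{proof}
The function $\ell$ can be chosen independently of~$Z$. The three lemmas
apply for each~$Z$, and the searches and counts have bounds independent
of~$Z$. So the proof of Theorem~\ref{thm:BP} produces oracle machines,
oracle martingales and oracle tests. To put a resulting test in the
required form, drop its level $0$, and replace each string in each
remaining level by all its extensions to the length bound of that level.
\end{proof}

\section{Polynomial-space bounded randomness}\label{sec:BPS}

We now run the same construction in polynomial space. A function is in
FPSPACE if it is computable in polynomial space and its output has
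polynomially bounded length. Call $f:\N\to\N$ a \emph{PTIME bound} if
$1^n\mapsto1^{f(n)}$ is computable in polynomial time. Every polynomial
with coefficients in $\N$ is a PTIME bound, and every PTIME bound is
majorized by a strictly increasing such polynomial.

A \emph{PSPACE test} is a test $(G_n)$ in which the members of $G_n$ have
length bounded by a polynomial in~$n$, and $\tau\in G_n$ is decidable in
space polynomial in $n+|\tau|$. It is \emph{weak} if
\[
\mu([G_{n+1}]\cap[\rho])\le\tfrac12\mu[\rho]
\qquad\text{for all $n$ and all $\rho\in G_n$.}
\]

\begin{definition}
The five notions of \emph{BPS randomness} are obtained from the five
notions of BP randomness by using PSPACE tests, FPSPACE machines, FPSPACE
martingales, and PTIME bounds $f$ and~$h$. The values of a martingale are
to be output exactly, as finite binary expansions. A real is \emph{weakly
Martin-L\"of BPS random} if it passes all weak PSPACE tests.
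\end{definition}

\begin{theorem}[Buss, Cenzer and Remmel]\label{thm:BPS}
For every real $X$, these conditions are equivalent.
\begin{enumerate}
\item $X$ is Martin-L\"of BPS random.
\item $X$ is Kolmogorov BPS random.
\item $X$ is quick process BPS random.
\item $X$ is prefix-free BPS random.
\item $X$ is martingale BPS random.
\item $X$ is weakly Martin-L\"of BPS random.
\end{enumerate}
Condition \textup{(5)} is unchanged if success at $f$ is replaced by
success from $f$ or by success by $f$.
\end{theorem}

\begin{proof}
For (1)--(5) and the last sentence, we need only check the resources used
in the proof of Theorem~\ref{thm:BP}. The members of $K_n$ and $F_n$ have
polynomially bounded length. Membership in $K_n$ is decided by trying all
descriptions of length less than $f(n+1)-n$, reusing space. Membership in
$F_n$ is decided by evaluating $d$ on prefixes. So both are PSPACE tests.

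Given a PSPACE test, choose $\ell$ to be a polynomial with coefficients
in~$\N$. Then $\ell$ and $h$ are PTIME bounds. If an input $\sigma$
extends a codeword $w$ of level $n$, then $\ell(n)=|w|+n\le2|\sigma|$. We
find $D(w)$ by running through $\bits^{\ell(n)}$ in order and counting the
members of $H_n$. The output has length at most $2|\sigma|$, so $M$ and
$P$ are in FPSPACE. To compute $d_M(\tau)$, put $L=\ell(|\tau|)$, obtain
the count in~\eqref{eq:d} with a counter of $L+1$ bits, and move the
binary point $L-|\tau|$ places to the left. So $d_M$ is in FPSPACE.

(1)\,$\Rightarrow$\,(6) is trivial.

(6)\,$\Rightarrow$\,(5): Suppose that an FPSPACE martingale $d$ succeeds
on $X$ at a PTIME bound~$f$. Then $X$ fails the PSPACE test
$(F_{2n})_{n\ge0}$. Let $\rho\in F_{2n}$. On proper prefixes of $\rho$ we
have $d<2^{2n}$, so none of them is in $F_{2n+2}$. A martingale starts at
$1$ and at most doubles at each step, so $d(\rho)<2^{2n+1}$. By
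\eqref{eq:ville}, $\mu([F_{2n+2}]\cap[\rho])\le\frac12\mu[\rho]$. Hence
the test is weak.
\end{proof}

This completes the proof of the equivalences. The rest of the section
concerns only the comparison with the earlier proof.

Say that a test has \emph{uniform lengths} if
$G_n\subseteq\bits^{\lambda(n)}$ for some function $\lambda$. The process
machine of \cite[Theorem 2.7]{BCR} is built from a weak test with uniform
lengths, and the proof of \cite[Theorem 3.9]{BCR} reuses that
construction. A primitive recursive test can be put in this form: extend
its strings to uniform lengths $\lambda(n)\ge n$, and keep the levels
$k_0=0$, $k_{n+1}=\lambda(k_n)+1$. It is observed in~\cite{BCR} that this
iteration may leave PTIME. The weak test $(F_{2n})$ is no substitute,
since it need not have uniform lengths. In fact no substitute exists.

\begin{proposition}
Some real that is not BPS random passes every weak PSPACE test with
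uniform lengths.
\end{proposition}

\begin{proof}
There are countably many such tests, and we may ignore those with an empty
level. We build $X$ by finite extensions, one for each test, so that every
prefix of length $k$ contains at most $k/4$ ones.

Let $\rho$ be the string built so far, and let
$G_n\subseteq\bits^{\lambda(n)}$ be the next test. Since $G_n$ is
nonempty, $\lambda(n)\ge n$. Since $\lambda$ is polynomially bounded,
$\lambda(n+1)\le\frac98\lambda(n)$ for infinitely many~$n$. Choose such an
$n>8|\rho|$, and pad $\rho$ with zeros to a string $\tau$ of length
$\lambda(n)$. If $\tau\notin G_n$, let $\rho'=\tau$. If $\tau\in G_n$,
weakness gives a real $Y\in[\tau]\setminus[G_{n+1}]$, and we let
$\rho'=Y\res\max\{\lambda(n),\lambda(n+1)\}$. In both cases every real
extending $\rho'$ passes the test. New ones occur only after the first
$\lambda(n)$ bits, and $\rho'$ has at most
$|\rho|+\lambda(n)/8\le\lambda(n)/4$ ones in all. So the bound on ones is
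preserved, and we continue from $\rho'$.

Let $d(\sigma)=3^z2^{-|\sigma|}$, where $z$ is the number of zeros
in~$\sigma$. This is an FPSPACE martingale, and
$d(X\res8n)\ge(3^6/2^8)^n\ge2^n$. So $X$ is not BPS random.
\end{proof}

\section{Conclusions and future research}\label{sec:end}

The machine and martingale characterizations of BP and BPS randomness all
come from one two-part code whose header is the beginning of the output.
No length bound is ever iterated. The proof of Theorem~\ref{thm:BP} uses
only arithmetic, exponentiation, composition, bounded search and bounded
counting. It therefore applies word for word to the Kalm\'ar elementary
functions, one of the classes proposed for study in~\cite{BCR}.

The argument does not settle the corresponding question for polynomial
time. It uses exhaustive search to decode a label, to evaluate
\eqref{eq:d}, and to decide membership in $K_n$. It would be interesting
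to know which of the implications survive when tests, machines and
martingales must all run in polynomial time.

\end{document}
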